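# Implementing Optimal Binary Rating Systems: Nearly Tight Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that collects binary feedback controls it only through the questions it asks. Garg and Johari compute, in nearly linear time, the response curve that ranks $M$ types of items fastest. They then implement it by fitting a random mixture of available questions to that curve. We determine how well this second step can be done. First, we show that the fit can have learning rate zero even when an available question is almost ideal. Second, we give a polynomial-time algorithm that comes within a logarithmic factor of the best mixture and, for uniform matching, a quasi-polynomial approximation scheme. Finally, we show that both algorithms are nearly optimal under the Exponential Time Hypothesis. Even when some mixture attains 99% of the ideal rate, every polynomial-time algorithm loses a factor $\log M/(\log\log M)^{O(1)}$ in the worst case, and attaining 1% of the ideal rate takes time $M^{\log M/(\log\log M)^{O(1)}}$.

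## 1 Introduction

Many marketplaces rank items by their share of positive ratings. How quickly this ranking becomes accurate depends on what buyers are asked. A lenient question separates the worst items from the rest, while a strict one separates the best.

Garg and Johari [7] turn this observation into a design procedure with two steps. They first compute the ideal probability $\beta$ with which each type of item should be rated positively. They then take a bank of questions with measured response curves, and show each buyer a question drawn from a distribution $H$. The first step comes with an optimality guarantee. The second is a heuristic: it picks the $H$ whose average response curve is closest to $\beta$ in $L_1$ distance.

**We first ask:** *can the platform choose $H$ with a guarantee on its learning rate?* The difficulty is that good questions need not mix well. Suppose three items receive positive answers with probabilities $(0,.01,.04)$ under a strict question and $(.96,.99,1)$ under a lenient one. Either question alone has learning rate about $.01$. An even mixture gives $(.48,.5,.52)$, whose rate is about $.0004$. The gaps are no smaller than before, but the ratings are much noisier.

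**We then ask:** *what is the best guarantee that any efficient procedure can have?* One might hope that the problem is easy when the bank is rich enough to come close to the ideal rate. It is not. Under uniform matching, for banks that can attain 99% of the ideal rate, we obtain the following bounds.

| | Achievable | Impossible under ETH |
|---|---|---|
| Factor lost in polynomial time | $O(\log M)$ | $\log M/(\log\log M)^{C}$ |
| Time to lose only a constant factor | $M^{O(\log M)}$ | $M^{\log M/(\log\log M)^{C}}$ |

Here ETH is the Exponential Time Hypothesis, $C$ is a constant, and the input has size polynomial in $M$. The paper is organized around three contributions.

**Implementation as an optimization problem.** In Sections 3.1–3.2, we pose the choice of $H$ directly in terms of the learning rate, and show that fitting $\beta$ has no approximation guarantee.

**Algorithms with guarantees.** In Section 3.3, we give the two algorithms in the table. The first also handles unequal match rates.

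**Nearly matching lower bounds.** Section 4 contains our main result. It holds even when the questions are totally ordered from strict to lenient, like the adjectives in the experiment of [7].

## 2 Related work

The model and the rate objective are those of Garg and Johari [7], who build on Glynn and Juneja [10]. Their companion paper [8] compares multi-level scales by the same kind of rate. Shan, Sun, and Wang [17] show that assigning different scales to different buyers improves rankings when response curves can be chosen freely. For implementation with real questions, they refer back to the $L_1$ fit. Heng, Woodford, and Polania [11] derive the sine-squared response curve in a related model of perception. To our knowledge, neither an approximation guarantee nor a hardness result was known for choosing a rate-optimal mixture from a given bank.

In classical test design [4, 18], the decision maker knows which test produced each observation, and the design problem reduces to a linear program. Here the score ignores which question was asked, which makes the problem nonconvex. Immorlica et al. [12] study the statistical cost of not knowing the source of a signal; we study a computational cost. Our problem is an instance of *mixture selection*, for which Cheng et al. [3] give additive approximation schemes under smoothness conditions. A constant additive error is uninformative here, since every rate is $O(M^{-2})$.

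Our first algorithm uses chord relaxations [6] and bound tightening [9] from global optimization, in a manner reminiscent of max-closed constraints [14]. The averaging step and its guarantee are what we add. The first stage of our lower bound adapts known ideas: grouping clauses by a disperser [2], birthday repetition [1], and testing the agreement of many partial assignments at once [15, 16]. The two later stages, which force discrete choices using only monotone response curves and binomial variance, are specific to this paper.

## 3 Model and optimization

### 3.1 Model and problem specification

**Items and matching.** There are $M\ge3$ types $0,\dots,M-1$, in increasing order of quality. They match at rates $0<g_0\le\dots\le g_{M-1}\le1$. Let $\kappa=\max_i g_{i+1}/g_i$. Matching is *uniform* if every $g_i=1$.

**Questions.** A *bank* is a finite set $\mathcal Y$ of questions, together with probabilities $\psi(i,y)$ that type $i$ receives a positive answer to question $y$. Each $\psi(\cdot,y)$ is nondecreasing. The bank is *ordered* if $\mathcal Y$ can be ordered so that each $\psi(i,\cdot)$ is also nondecreasing. Algorithms receive $\psi$ and $g$ as rational numbers.

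**Ratings.** A *mixture* is a distribution $H$ on $\mathcal Y$. It induces levels and gaps
$$t_i(H)=\sum_y\psi(i,y)H(y),\qquad d_i(H)=t_{i+1}(H)-t_i(H).$$

**Platform objective.** Items are ranked by their fraction of positive ratings. By [7, Theorem 3.1], the ranking converges at the large deviations rate
$$r(H)=\min_{0\le i\le M-2}r_i,\qquad r_i=\inf_{a\in[0,1]}\big\{g_i\,\mathrm{KL}(a\|t_i)+g_{i+1}\mathrm{KL}(a\|t_{i+1})\big\},\tag{1}$$
where KL is the Kullback–Leibler divergence between Bernoulli distributions. Let $\mathrm{OPT}=\max_H r(H)$. We assume $\mathrm{OPT}>0$, since otherwise every mixture is optimal, and write $T=1/\mathrm{OPT}$. Under the best mixture, the error between types at time $k$ is $\exp(-k/T+o(k))$.

**Discussion.** We give the platform exact knowledge of $\psi$ for every type, so our lower bounds do not come from estimation error. In [7], match rates are bounded away from zero, so $\kappa$ is bounded by a constant.

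### 3.2 Angles and the ideal benchmark

Define the *angles* $\phi_i=\arcsin\sqrt{t_i}\in[0,\pi/2]$. Under uniform matching, the closed form in [7, Lemma 3.1] becomes
$$r_i=-2\log\Big(\sqrt{t_it_{i+1}}+\sqrt{(1-t_i)(1-t_{i+1})}\Big)=-2\log\cos(\phi_{i+1}-\phi_i).\tag{2}$$
The ideal levels therefore have equally spaced angles. With $h=\frac{\pi}{2(M-1)}$, they are $\beta_i=\sin^2(ih)$, and the *ideal rate* is
$$r^{\rm ideal}=-2\log\cos h=(1+o(1))h^2.$$
The heuristic of [7] minimizes $\sum_i|\beta_i-t_i(H)|$. It can fail with only two questions.

**Proposition 3.1.** *Under uniform matching, there is for every $M\ge3$ an ordered bank of two questions with $\mathrm{OPT}=(1-o(1))r^{\rm ideal}$, for which the unique $L_1$ fit has rate zero.*

### 3.3 Approximating the optimal mixture

**Theorem 3.1.** *The algorithm CapAndAverage runs in polynomial time and returns a mixture $H$ with*
$$r(H)\ge\frac{\mathrm{OPT}}{O(\kappa^2\log(\kappa T))}.$$

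Thus, for bounded $\kappa$, if the best mixture learns on time scale $T$, then ours learns on time scale $O(T\log T)$. The loss is $O(\log M)$ whenever $T$ is polynomial in $M$. All proofs are given in Appendix A.

**The algorithm.** We use the rational proxy
$$F(H)=\min_i\frac{g_id_i^2}{t_{i+1}(1-t_i)},$$
where a term with $d_i=0$ counts as zero. For a *split* $i_0\in\{-1,\dots,M-2\}$, define the linear functions
$$v_i=t_{i+1}\quad\text{for }i\le i_0\text{ (lower gaps)},\qquad v_i=1-t_i\quad\text{for }i>i_0\text{ (upper gaps)}.$$
These stand in for the variance of a rating. For a *target* $\gamma$, let $c_i$ be the largest integer power of $2$ with $g_ic_i^2\le\gamma$.

We would like to impose $d_i\ge c_i\sqrt{v_i}$, which is not a convex constraint. Given *caps* $u_i$, we replace the square root by its chord on $[0,u_i]$ and obtain the polytope
$$\mathcal R(u)=\big\{H:\ v_i(H)\le u_i\ \text{ and }\ d_i(H)\ge c_iv_i(H)/\sqrt{u_i}\ \text{ for all }i\big\}.$$

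> **Algorithm 1: CapAndAverage.** Let $H_0$ be the uniform mixture. For each split $i_0$ and each $\gamma\in\{1,\frac14,\frac1{16},\dots\}$ with $\gamma\ge F(H_0)/(64\kappa^2)$:
>
> 1. Set every $u_i=1$.
> 2. If $\mathcal R(u)$ is empty or some $u_i<\gamma$, discard this pair $(i_0,\gamma)$.
> 3. For each $i$, find $H^i$ maximizing $v_i$ over $\mathcal R(u)$. If $v_i(H^i)\le u_i/4$ for some $i$, divide that $u_i$ by $4$ and go to Step 2.
> 4. Group the gaps by their side (lower or upper) and their cap. Represent each lower group by its smallest index and each upper group by its largest. Record the average of $H^i$ over the representatives.
>
> Return the recorded mixture with the largest $F$.

The chord is accurate when $v_i$ is close to its cap. Step 3 ensures that each cap is nearly reached by some mixture. Because response curves are monotone, one such mixture serves a whole group, and there are only logarithmically many groups.

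With more time, the logarithmic loss can be removed.

**Theorem 3.2.** *Under uniform matching, for every $\epsilon\in(0,1)$, a mixture with $r(H)\ge(1-\epsilon)\mathrm{OPT}$ can be found in time $M^{O(\epsilon^{-1}\log(T/\epsilon))}$ times a polynomial in the input size.*

## 4 Limits on implementing near-optimal rating systems

We now show that neither algorithm can be improved by much. ETH [13] states that, for some $\zeta>0$, satisfiability of 3-CNF formulas on $n$ variables cannot be decided deterministically in time $O(2^{\zeta n})$.

**Theorem 4.1.** *Assume ETH. There is a constant $C$ such that the following holds for all fixed $\delta\in(0,1)$ and $\rho\in[0,1)$. Consider uniform matching and ordered banks with $M$ types, at most $M$ questions, and entries of $O(\log M)$ bits. Suppose it is promised that $\mathrm{OPT}\ge(1-\delta)r^{\rm ideal}$.*

*(a) No polynomial-time algorithm always finds a mixture with*
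$$r(H)\ge r^{\rm ideal}\cdot\frac{(\log\log M)^C}{\log M}.$$

*(b) No algorithm running in time $M^{(\log M)^{1-\rho}/(\log\log M)^C}$ always finds a mixture with*
$$r(H)\ge r^{\rm ideal}\cdot\frac{\delta}{(\log M)^{\rho}}.$$

*In each case, no such algorithm can even distinguish banks that satisfy the promise from banks in which no mixture reaches the stated rate.*

Under the promise, $T=\Theta(M^2)$. Part (a) therefore matches the ratio in Theorem 3.1, and part (b) with $\rho=0$ matches the exponent in Theorem 3.2, both up to powers of $\log\log M$.

The main step of the proof forces a continuous mixture to make discrete choices. We create menus of options, with one question per option. Putting weight on an option raises the variance of ratings from a certain type onward. The first option with noticeable weight then requires extra separation, which only compatible questions can supply. Different menus operate at different scales of probability, so they do not interfere. There is room for nearly $\log M$ scales, and these are the scales over which CapAndAverage averages.

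**Discussion.** *The assumption.* By Theorem 3.2, the gap problems in Theorem 4.1 can be solved in quasi-polynomial time. They are therefore not NP-hard unless all of NP has quasi-polynomial algorithms, which is why we assume ETH.

*Limitations.* The lower bound concerns worst-case banks with many questions, and does not contradict the good performance of the $L_1$ fit in the experiment of [7]. It applies to the rate (1), which is set by the hardest adjacent pair of types. We make no claim about average ranking error at a fixed time. We also leave open whether part (b) is nearly tight for $0<\rho<1$.

## Appendix A Proofs

Sections A.1–A.3 prove the results of Section 3. Sections A.4–A.6 develop three reductions, which Section A.7 combines to prove Theorem 4.1.

### A.1 Proof of Proposition 3.1

Give question 1 the angles $h,h,2h,3h,\dots,(M-1)h$. Give question 2 the angles
$$ih+h\Big(1-\frac{i}{M-1}\Big),\qquad i=0,\dots,M-1.$$
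Then $\beta_i\le\psi(i,1)\le\psi(i,2)$ for all $i$, and the second inequality is strict at $i=1$. The $L_1$ distance is thus strictly increasing in $H(2)$, so the fit uses only question 1. This gives $t_0=t_1$ and rate zero.

Question 2 has equal angular gaps $h\frac{M-2}{M-1}$. By (2), its rate is $(1-o(1))r^{\rm ideal}$. ∎

### A.2 Proof of Theorem 3.1

Let $\sigma_i=\sin(\phi_{i+1}-\phi_i)=\sqrt{t_{i+1}(1-t_i)}-\sqrt{t_i(1-t_{i+1})}$. Then
$$d_i=\sigma_iZ_i,\qquad\text{where } Z_i=\sqrt{t_{i+1}(1-t_i)}+\sqrt{t_i(1-t_{i+1})}.\tag{3}$$

**Lemma A.1.** *For every mixture, $F/4\le\min_i g_i\sigma_i^2\le r\le2\kappa^2F$.*

*Proof.* The second term of $Z_i$ is at most the first, so (3) gives $F/4\le\min_ig_i\sigma_i^2\le F$. The expression (1) is monotone and homogeneous in the match rates. Comparing with (2),
$$-g_i\log(1-\sigma_i^2)\le r_i\le-g_{i+1}\log(1-\sigma_i^2).$$
In particular, $r_i\ge g_i\sigma_i^2$.

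It remains to show that $r\le2\kappa^2g_i\sigma_i^2$ for each $i$. If $\sigma_i^2\le1/2$, then $r\le r_i\le2\kappa g_i\sigma_i^2$. Otherwise angular gap $i$ exceeds $\pi/4$. Since $M\ge3$, it has a neighboring gap, which must be smaller than $\pi/4$. That gap gives $r\le\kappa^2g_i\log2\le2\kappa^2g_i\sigma_i^2$. ∎

*Running time.* Since $\mathrm{OPT}>0$, every gap is positive for some question. Hence $F(H_0)$ is a positive rational of polynomial bit length, and polynomially many pairs $(i_0,\gamma)$ are tried. Each pair involves at most $M(1+\log_4(1/\gamma))$ cap updates. Caps are powers of $1/4$, so all the linear programs have rational coefficients of polynomial size.

*A good pair.* Let $H^*$ be optimal. Let $i_0$ be the largest $i\le M-2$ with $t_i(H^*)\le1/2$, or $-1$ if there is none. Let $\gamma$ be the largest power of $1/4$ that is at most $F(H^*)/2$. Since $F\le 1$, Lemma A.1 gives
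$$\gamma>\frac{F(H^*)}8\ge\frac{\mathrm{OPT}}{16\kappa^2}\ge\frac{F(H_0)}{64\kappa^2},\tag{4}$$
so this pair is tried.

At $H^*$, the choice of $i_0$ gives $t_{i+1}(1-t_i)\ge v_i/2$, and hence $g_id_i^2\ge\gamma v_i$. Using also $v_i\ge d_i>0$ and $g_i\le1$, we obtain
$$d_i(H^*)\ge c_i\sqrt{v_i(H^*)}\qquad\text{and}\qquad v_i(H^*)\ge\gamma.\tag{5}$$
If $v_i(H^*)\le u_i$ for all $i$, the first inequality shows that $H^*\in\mathcal R(u)$. This condition holds initially. Step 3 preserves it, because it lowers $u_i$ only when $v_i\le u_i/4$ on all of $\mathcal R(u)$. Thus $\mathcal R(u)$ is never empty and, by (5), no cap falls below $\gamma$. The pair is not discarded.

*Averaging.* Let $L$ be the number of groups in Step 4. By (4),
$$L\le2+2\log_4(1/\gamma)\le6+\log_2(\kappa^2T).$$
The recorded average $\bar H$ lies in $\mathcal R(u)$ by convexity. Fix a gap $i$, and let $j$ represent its group. For every mixture, $v_i$ is nondecreasing along the lower gaps and nonincreasing along the upper gaps. Therefore
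$$v_i(\bar H)\ge v_j(\bar H)\ge\frac{v_j(H^j)}L>\frac{u_i}{4L}.$$
At $\bar H$, the chord constraint and the inequality $g_ic_i^2>\gamma/4$ now give
$$g_id_i^2\ge\frac{g_ic_i^2v_i^2}{u_i}\ge\frac{\gamma}{16L}v_i\ge\frac\gamma{16L}\,t_{i+1}(1-t_i),$$
with $d_i>0$. So $F(\bar H)\ge\gamma/(16L)$, and the returned mixture has at least this value of $F$. By Lemma A.1 and (4), its rate is at least $\mathrm{OPT}/(1024\kappa^2L)$. ∎

### A.3 Proof of Theorem 3.2

We may assume that $\epsilon$ is a power of $1/2$ smaller than $1/12$. Let $H^*$ be optimal and let $\sigma^*=\min_i\sigma_i(H^*)$. Then $\mathrm{OPT}=-\log(1-\sigma^{*2})$, and $\sigma^{*2}\le1/2$ because $M\ge3$.

Run CapAndAverage to obtain a mixture $\bar H$, and set $\tau=\epsilon^2F(\bar H)/64$. By Lemma A.1 and Theorem 3.1,
$$\tau\le\epsilon^2\sigma^{*2}/16\qquad\text{and}\qquad\log(1/\tau)=O(\log(T/\epsilon)).$$

Cut $[0,1]$ at $1/2$, at the points $\tau(1+\epsilon)^j<1/2$ for $j\ge0$, and at the reflections of these points about $1/2$. This gives $G=O(\epsilon^{-1}\log(T/\epsilon))$ cells. Each cell $[t^-,t^+]$ satisfies
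$$t^+\le(1+\epsilon)t^-+\tau,\qquad 1-t^-\le(1+\epsilon)(1-t^+)+\tau.\tag{6}$$

Enumerate the nondecreasing assignments of cells $[t_i^-,t_i^+]$ to types. Each is determined by the number of types in each cell, so there are at most $(M+1)^G$. For each assignment, put
$$Z_i^+=\sqrt{t_{i+1}^+(1-t_i^-)}+\sqrt{t_i^+(1-t_{i+1}^-)},$$
and compute a rational $\hat Z_i\in[Z_i^+,(1+\epsilon)Z_i^+]$. Solve the linear program
$$\max z\quad\text{subject to}\quad t_i^-\le t_i(H)\le t_i^+,\quad d_i(H)\ge z\hat Z_i\quad\text{for all }i.$$
Return the mixture with the largest $z$ over all assignments. By (3), it has $\sigma_i\ge z$ for every $i$.

Consider an assignment whose cells contain the levels of $H^*$. Increasing one factor in a product of two numbers from $[0,1]$ by $\tau$ increases the product by at most $\tau$. So (6) gives
$$Z_i^+\le(1+\epsilon)Z_i(H^*)+2\sqrt{2\tau}\le(1+2\epsilon)Z_i(H^*),$$
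where the last step uses $Z_i(H^*)\ge\sigma^*$. The returned value therefore satisfies
$$z\ge\frac{\sigma^*}{(1+\epsilon)(1+2\epsilon)},\qquad\text{so}\qquad z^2\ge(1-6\epsilon)\sigma^{*2}.$$
The derivative of $-\log(1-x)$ is at most $2$ on $[0,1/2]$. Hence
$$r(H)\ge\mathrm{OPT}-12\epsilon\sigma^{*2}\ge(1-12\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ completes the proof. ∎

### A.4 From formulas to menus

Call a 3-CNF formula *$\eta$-unsatisfiable* if every assignment violates at least an $\eta$ fraction of its clauses. We use two published results.

- By the sparsification lemma [13], ETH rules out deciding satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$.
- Dinur's PCP theorem [5] maps such a formula, in polynomial time, to a 3-CNF formula with $m(\log m)^{O(1)}$ clauses. The output is satisfiable if the input is, and is otherwise $\eta$-unsatisfiable for an absolute constant $\eta>0$.

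Duplicating some clauses makes their number a power of two, at the cost of halving $\eta$. We obtain the following.

**Fact A.1.** *Under ETH, there are constants $\eta\in(0,1)$ and $c\ge1$ such that no algorithm running in time $2^{o(n/\ell^c)}$ distinguishes satisfiable from $\eta$-unsatisfiable 3-CNF formulas with $n=2^\ell$ clauses.*

A *menu system* has a finite ground set $Q$, an index set $\mathcal P$ of size $D$, and $K$ nonempty menus with at most $N$ options each. Option $a$ of menu $j$ specifies a subset $C(j,a,P)\subseteq Q$ for each $P\in\mathcal P$. The *cost* of the system is the least total weight of a function $x:Q\to\mathbb R_{\ge0}$ for which there is a choice of one option $\lambda_j$ from each menu with
$$x\big(C(j,\lambda_j,P)\big)\ge1/D\qquad\text{for all }j,P.\tag{7}$$

**Lemma A.2.** *Take a formula with $n=2^\ell$ clauses and a power of two $K\in[\sqrt n,n]$, and let $q=n/K$. In time $2^{O(K\ell^2)}$, one can either certify that the formula is unsatisfiable, or build a menu system with $K$ menus and $|Q|,D,N\le2^{O(K\ell^2)}$ such that:*

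1. *If the formula is satisfiable, the cost is at most $1$.*
2. *If it is $\eta$-unsatisfiable, the cost is at least $\eta K/(6q)$.*

*Proof.* Let $\mathbb F$ be the field with $K$ elements, and let $V$ be an $\mathbb F_2$-vector space with $q$ elements. Since $q\le K$, there is an $\mathbb F_2$-linear surjection $\chi:\mathbb F\to V$. Identify the clauses with $V\times\mathbb F$, and for $j\in\mathbb F$ let
$$S_j=\{(\chi(jw),w):w\in\mathbb F\}.$$
Each $S_j$ has $K$ clauses, and any two distinct sets share $K/q$. So for a uniformly random clause, the events of belonging to the sets $S_j$ are pairwise independent, each with probability $1/q$. Put $s=\lceil2q/\eta\rceil\le3q/\eta$. By Chebyshev's inequality, any $s$ of the sets leave at most a fraction $q/s\le\eta/2$ of the clauses uncovered.

The options of menu $j$ are the assignments to the variables of $S_j$ that satisfy all clauses of $S_j$. There are at most $8^K$. If some menu is empty, the formula is unsatisfiable.

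Let $\mathcal P$ consist of all $f$-tuples of clauses, where $f=\lceil2(s\ell+1)/\eta\rceil$. Let $Q$ consist of the pairs $(P,\xi)$, where $P\in\mathcal P$ and $\xi$ is an assignment to the variables of $P$. Define
$$C(j,a,P)=\{(P,\xi):\ \xi\text{ and }a\text{ agree on their common variables}\}.$$
We have $D=n^f=2^{O(q\ell^2)}$ and $|Q|\le8^fD$, which gives the size and time bounds.

For part 1, restrict a satisfying assignment to each $S_j$ to obtain $\lambda_j$. Put weight $1/D$ on its restriction to each $P$. Then (7) holds with total weight $1$.

For part 2, fix $\lambda$ and $x$ satisfying (7). For a set $J$ of $s$ menus, call a variable *$J$-contested* if two of the options $\lambda_j$, $j\in J$, give it different values. Take a global assignment that agrees with these options on all uncontested variables. It satisfies every clause of $\bigcup_{j\in J}S_j$ that has no contested variable. It violates at least $\eta n$ clauses, and at most $\eta n/2$ clauses are uncovered. Hence at least $\eta n/2$ clauses contain a $J$-contested variable.

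Call $P$ *good* if it contains a $J$-contested variable for every such $J$. By a union bound, the fraction of tuples that are not good is at most
$$K^s\exp(-\eta f/2)\le2^{s\ell}\exp(-s\ell-1)<1/2.$$
If $P$ is good, each pair $(P,\xi)$ lies in fewer than $s$ of the sets $C(j,\lambda_j,P)$. Summing (7) over $j$ gives $s\sum_\xi x(P,\xi)\ge K/D$. Summing over good $P$ shows that the total weight is at least $K/(2s)\ge\eta K/(6q)$. ∎

### A.5 From menus to monotone tests

For a vector $A$ indexed by $\mathcal Y=\{1,\dots,Y\}$, write $A(H)=\sum_yA(y)H(y)$. A *test system* with bound $U$ is a list of pairs of integer vectors $(A_e,B_e)$, $e=0,\dots,E-1$, such that
$$0\le A_e(y)\le U,\qquad1\le B_e(y)\le U,$$
and $B_e(y)$ is nondecreasing in both $e$ and $y$. The *value* of a mixture is
$$\operatorname{val}(H)=\min_e\frac{A_e(H)^2}{B_e(H)}.$$
In Section A.6, $A_e$ will become a gap between two levels, and $B_e$ the variance at those levels.

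**Lemma A.3.** *From a menu system with $K\ge2$, one can build in polynomial time a test system with $Y\le|Q|+KN$, $E\le K(ND+1)$, and $U\le K^{O(K)}D$, such that:*

1. *If the cost is at most $1$, some mixture has $\operatorname{val}(H)\ge1-3/K$.*
2. *If some mixture has $\operatorname{val}(H)\ge1/\alpha$, where $0<\alpha\le K$, then the cost is at most $8\alpha$.*

*Proof.* Number the menus $1,\dots,K$, and the options of menu $j$ by $1,\dots,N_j$. Let $\mathcal Y$ consist of $Q$ and all pairs $(j,a)$. Put $R=8K$ and $\mu=2R^2K^2$. Define the following vectors on $\mathcal Y$.

- The vector $z_{j,a}$ equals $\mu^j$ at the pairs $(j,a')$ with $a'\le a$, and $0$ elsewhere. In particular, $z_{j,0}=0$.
- The vector $b$ equals $1$ on $Q$, and $2R^2\mu^{j-1}$ at each pair $(j,a)$.

List the tests menu by menu. For menu $j$, go through the options $a$ in increasing order, and for each $P$ include the test
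$$A=\mu^j\big(\mathbf 1+Rz_{j,a-1}+RD\,\mathbf 1_{C(j,a,P)}\big),\qquad B=\mu^{2j}\big(b+R^2z_{j,a}\big).\tag{8}$$
Here $\mathbf 1$ is the all-ones vector and $\mathbf 1_C$ is the indicator of $C$. End menu $j$ with the test
$$A=\mu^jRz_{j,N_j},\qquad B=\mu^{2j}\big(b+R^2z_{j,N_j}\big).\tag{9}$$
All entries are at most $U=\mu^{3K+1}D$.

*Monotonicity.* We have
$$2R^2\mu^{j-1}+R^2\mu^j\le2R^2\mu^j.\tag{10}$$
Within a menu, the vectors $B$ are nondecreasing because the $z_{j,a}$ are. Between menus they are nondecreasing because (10) gives $b+R^2z_{j,N_j}\le\mu b$. Now order $\mathcal Y$ by listing $Q$ first and then menus $1,\dots,K$, each in *decreasing* order of $a$. By (10), every $B$ is also nondecreasing along this order.

*Part 1.* Take $\lambda$ and $x$ satisfying (7), with $x$ scaled up to total weight $1$. Let $H$ put mass $\mu^{-j}$ on each $(j,\lambda_j)$, and spread the rest over $Q$ in proportion to $x$. The mass on $Q$ is at least $1-1/K$. Moreover,
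$$b(H)\le1+2R^2K/\mu=1+1/K,$$
and $z_{j,a}(H)$ equals $1$ for $a\ge\lambda_j$ and $0$ otherwise. This gives the following bounds.

| Test | Lower bound on $(1+1/K)\,A(H)^2/B(H)$ |
|---|---|
| (8) with $a<\lambda_j$ | $1$ |
| (8) with $a=\lambda_j$, using (7) | $(1+R(1-1/K))^2/(1+R^2)$ |
| (8) with $a>\lambda_j$ | $(1+R)^2/(1+R^2)$ |
| (9) | $R^2/(1+R^2)$ |

Each entry is at least $(1-1/K)^2$. Hence $\operatorname{val}(H)\ge1-3/K$.

*Part 2.* Write $z=z_{j,N_j}(H)$. Since $b(H)\ge1$, test (9) gives $R^2z^2\ge(1+R^2z)/\alpha$. It follows that $z>0$, and then that $z\ge1/\alpha$.

We can therefore define $\lambda_j$ as the first option $a$ with $z_{j,a}(H)\ge1/(4\alpha)$. For this option and any $P$, test (8) gives
$$1+\frac R{4\alpha}+RD\,H\big(C(j,\lambda_j,P)\big)\ \ge\ \sqrt{\frac{R^2z_{j,\lambda_j}(H)}\alpha}\ \ge\ \frac R{2\alpha}.$$
Since $1/R\le1/(8\alpha)$, we obtain $H(C(j,\lambda_j,P))\ge1/(8\alpha D)$. Thus the restriction of $8\alpha H$ to $Q$ satisfies (7), and it has total weight at most $8\alpha$. ∎

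### A.6 From tests to questions

**Lemma A.4.** *Take a test system and a sufficiently large power $M$ of $16$ with $M\ge(EUY)^8$. In time polynomial in $M$, one can build an ordered bank on $\mathcal Y$ with $M$ types and entries of $O(\log M)$ bits such that, under uniform matching,*
$$r(H)=(1+o(1))\min\{1,\operatorname{val}(H)\}\,r^{\rm ideal}.$$
*The error term tends to zero as $M\to\infty$, uniformly over test systems and mixtures.*

*Proof.* Let $\hat h$ be a multiple of $M^{-2}$ within $M^{-2}$ of $h$. For $e=0,\dots,E-1$, define
$$\psi(2e,y)=\frac{B_e(y)}M+\frac y{M^{5/4}}+\frac{2\hat h}{\sqrt M}\sum_{e'<e}\big(A_{e'}(y)+U\big),$$
$$\psi(2e+1,y)=\psi(2e,y)+\frac{2\hat h}{\sqrt M}A_e(y).$$

On the remaining $M-2E$ types, all questions have the same responses. Take $M-2E$ equally spaced angles from $M^{-1/4}$ to $\pi/2$, and approximate their squared sines to within $M^{-4}$ by multiples of $M^{-4}$ in $[0,1]$. Since $\arcsin\sqrt t$ is Hölder continuous with exponent $1/2$, this changes each angle by $O(M^{-2})$.

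The terms involving $\hat h$ total at most $4\hat hEU/\sqrt M=O(M^{-11/8})$, which is $o(M^{-5/4})$. Together with the monotonicity of $B_e(y)$ in $y$, this shows that $\psi(i,y)$ is nondecreasing in $y$.

We also have $yM^{-5/4}\le M^{-9/8}$. Since $B_e(H)\ge1$, it follows that both $t_{2e}$ and $t_{2e+1}$ equal $(1+o(1))B_e(H)/M$. In particular, they are at most $(1+o(1))U/M=O(M^{-7/8})$.

The derivative of $\arcsin\sqrt t$ is $1/(2\sqrt{t(1-t)})$. By the mean value theorem,
$$\phi_{2e+1}-\phi_{2e}=(1+o(1))\,h\,\frac{A_e(H)}{\sqrt{B_e(H)}}.$$
There are three other kinds of gap.

- For $e<E-1$, monotonicity of $B_e$ in $e$ gives $t_{2e+2}-t_{2e+1}\ge2\hat hU/\sqrt M$. The angular gap is at least $(1-o(1))h\sqrt U\ge(1-o(1))h$.
- We have $\phi_{2E-1}=O(M^{-7/16})$ and $\phi_{2E}=(1+o(1))M^{-1/4}$, so this gap exceeds $h$.
- All later angular gaps equal $(1+o(1))h$, because $E=o(M)$.

Applied to point masses $H$, these estimates show that each $\psi(\cdot,y)$ is nondecreasing, so we have a valid ordered bank. For every $H$, the smallest angular gap is
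$$(1+o(1))\,h\min\big\{1,\sqrt{\operatorname{val}(H)}\big\}.$$
The claim follows from (2), since $-2\log\cos x=(1+o(1))x^2$ as $x\to0$. ∎

### A.7 Proof of Theorem 4.1

Take a formula as in Fact A.1, and a power of two $K\in[\sqrt n,n]$ to be chosen below. Apply Lemmas A.2 and A.3, stopping if the formula is found to be unsatisfiable. The resulting test system has $E,U,Y\le2^{O(K\ell^2)}$.

Apply Lemma A.4 with $M=16^{c'K\ell^2}$, for a sufficiently large integer constant $c'$. The whole reduction takes time polynomial in $M$, and
$$\log M=\Theta(K\ell^2),\qquad\log\log M=\Theta(\ell).$$

If the formula is satisfiable, the first parts of Lemmas A.2 and A.3 give $\mathrm{OPT}\ge(1-o(1))r^{\rm ideal}$, so the promise holds for large $n$.

If it is $\eta$-unsatisfiable, put $\alpha=\eta K/(50q)\le K$. The cost exceeds $8\alpha$ by Lemma A.2, so every mixture has value less than $1/\alpha$ by Lemma A.3. Hence
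$$\mathrm{OPT}/r^{\rm ideal}=O(q/K)=O(n/K^2).\tag{11}$$

We now choose $K$, taking $C=c+8$.

*Part (a).* Let $q$ be the least power of two that is at least $\ell^{c+3}$, and let $K=n/q$. Then $\log M=\Theta(n/\ell^{c+1})$, so any time polynomial in $M$ is $2^{o(n/\ell^c)}$. The bound (11) becomes
$$O\Big(\frac{\ell^{c+5}}{\log M}\Big)=o\Big(\frac{(\log\log M)^C}{\log M}\Big).$$

*Part (b).* Let $K$ be the least power of two with $K^{2-\rho}\ge n\ell^3$. It lies in $[\sqrt n,n]$ for large $n$. The bound (11) becomes
$$O(K^{-\rho}\ell^{-3})=o\big((\log M)^{-\rho}\big).$$
The stated running time dominates that of the reduction, and its logarithm is
$$\frac{(\log M)^{2-\rho}}{(\log\log M)^C}=O(K^{2-\rho}\ell^{4-C})=O(n\ell^{7-C})=o(n/\ell^c).$$

In both parts, an algorithm that distinguishes the two kinds of bank would contradict Fact A.1.

Finally, suppose an algorithm finds the required mixture whenever the promise holds. Run it for its allotted time and compute $F$ of its output, rejecting if it produces no mixture. By Lemma A.1, $F$ is at least half the required rate if the formula is satisfiable. If the formula is $\eta$-unsatisfiable, then $F\le4\,\mathrm{OPT}$, which is a vanishing fraction of the required rate. This again contradicts Fact A.1. ∎
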